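\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\xd{x^\dagger}
\def\Ran{\mathcal{R}}

\begin{document}

\title{Saturation of the Levenberg-Marquardt method with Singular Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Levenberg-Marquardt method with singular scaling takes the squared residual norm as damping parameter and, for data with noise level $\delta$, stops when the residual falls to $\tau\delta$. We determine its worst-case accuracy for ill-posed problems in Hilbert spaces. We assume completeness, a compact injective derivative whose generalized singular values have no large gaps, and a nonlinearity condition that we verify for a perfusion model. For every starting point from which the exact-data iteration converges without terminating, we find the best possible order of the error in a scale of norms. Smoothness of the solution does not improve this order. In the seminorm given by the scaling, the worst-case error does not tend to zero with $\delta$. Its upper limit is exactly $1/(2\tau)$ when the ratios of consecutive singular values tend to one. For linear problems we also find the exact orders on H\"older source sets for every damping exponent in $(0,2]$, and show that no stopping rule makes the squared residual order optimal. For the perfusion model, with insulated boundary and full interior data, scaling by derivatives of order $s$ gives the sharp $L^2$ order $\delta^{s/(s+2)}$.
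\end{abstract}

\section{Introduction}\label{sec:intro}

We are concerned with the equation
\[
F(x)=y,
\]
where $F:D\subset X\to Y$ is a continuously differentiable map on an open set, and $X,Y$ are real Hilbert spaces. A solution $\xd$ is to be approximated from data $y^\delta$ with $\norm{y^\delta-y}\le\delta$. Given a bounded operator $L$ from $X$ into a Hilbert space, possibly with a nontrivial null space, the Levenberg-Marquardt method with Singular Scaling (LMMSS) is
\begin{gather}
(J_k^*J_k+\lambda_kL^*L)d_k=-J_k^*r_k,\qquad x_{k+1}=x_k+d_k,\label{iter}\\
\lambda_k=\norm{r_k}^2.\label{damp}
\end{gather}
Here $J=F'$, $J_k=J(x_k)$ and $r_k=F(x_k)-y^\delta$. The output is $x_K$, where $K$ is given by the discrepancy principle with a fixed $\tau>1$:
\begin{equation}\label{dp}
K=\min\{k\ge0:\norm{r_k}\le\tau\delta\}.
\end{equation}

The damping \eqref{damp} goes back to Yamashita and Fukushima \cite{YF}, and Fan and Yuan \cite{FY} extended it to $\norm{r_k}^\theta$, $1\le\theta\le2$. Boos, Gon\c{c}alves and Baz\'an \cite{BGB} combined it with singular scaling. For exact data in finite dimensions they proved local quadratic convergence under an error bound. They then applied a line-search version of \eqref{iter}--\eqref{dp} to discretized heat conduction problems with noisy data, and obtained much better reconstructions with derivative operators than with $L=I$. We ask how accurate such reconstructions can be. For a fixed discretization with injective Jacobian the error is locally $O(\delta)$, but the constant blows up as the mesh is refined. We therefore work in Hilbert spaces.

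The existing regularization theory concerns other choices of $\lambda_k$. Hanke \cite{H97,H10} prescribes the reduction of the linearized residual, and Filippozzi et al.\ \cite{F25} adapt his rule to singular scaling in finite dimensions. Optimal orders are also known for a priori sequences that decrease at most geometrically \cite{HG,HH,J10}, including in Hilbert scales \cite{JT}. The closest lower bounds are those for Tikhonov regularization with the discrepancy principle, whose worst-case error is $o(\delta^{1/2})$ only in trivial cases. This is due to Groetsch \cite{G84} for linear problems, and to Scherzer \cite{S93} and Jin \cite{J24} for nonlinear ones. We are not aware of such a result for \eqref{damp}.

Our main result, Theorem~\ref{thm:main}, shows that \eqref{iter}--\eqref{dp} saturates already at order $\delta^0$. Let Assumptions~\ref{A1}--\ref{A3} below hold, and suppose that the exact-data iteration from $x_0$ converges to $\xd$ without terminating. If the ratios of consecutive generalized singular values tend to one, then
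\begin{equation}\label{headline}
\limsup_{\delta\to0}\ \sup_{\norm{y^\delta-y}\le\delta}\norm{L(x_K-\xd)}=\frac1{2\tau}.
\end{equation}
The value does not depend on $F$, $L$, $x_0$ or the smoothness of $\xd$. The last step alone is responsible, since $x_{K-1}\to\xd$. For $L=I$ the procedure is thus not a regularization method, even for linear $F$. When $L$ is a differential operator, the $L^2$ norm is weaker than the norm of $X$, and there the method can converge. The theorem gives the sharp order in a scale of such weaker norms, and this order is set by the scaling alone.

For linear problems we also show that a better stopping rule cannot restore the optimal order, and we quantify the accuracy that has to be given up for quadratic convergence. All our lower bounds concern worst-case noise. Those for a fixed solution and starting point hold along a sequence of noise levels.

The text proceeds as follows. Section~\ref{sec:pre} contains the assumptions and some auxiliary lemmas. In Section~\ref{sec:local} we prove local convergence without an error bound, and show by an example that the usual tangential cone condition would not suffice. The main result is proved in Section~\ref{sec:sat}. Section~\ref{sec:other} treats other damping and stopping rules, Section~\ref{sec:app} treats perfusion identification, and Section~\ref{sec:final} closes with some remarks.

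\section{Preliminaries and auxiliary results}\label{sec:pre}

Throughout, we write
\[
A=J(\xd),\qquad \xi=y^\delta-y,\qquad e_k=x_k-\xd,\qquad \rho_k=\norm{r_k}.
\]
The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants. The first assumption is the completeness condition used in \cite{BGB}.

\begin{assumption}\label{A1}
There is $\gamma>0$ such that $\norm{J(x)v}^2+\norm{Lv}^2\ge\gamma\norm v^2$ for all $x\in D$ and $v\in X$.
\end{assumption}

For $\lambda_k>0$, the step $d_k$ is then the unique minimizer of $\norm{r_k+J_kd}^2+\lambda_k\norm{Ld}^2$. It depends continuously on $(x_k,y^\delta,\lambda_k)$, and it does not depend on the inner product of $X$. We may therefore equip $X$ with the equivalent norm
\begin{equation}\label{renorm}
\norm v^2=\norm{Av}^2+\norm{Lv}^2,\qquad\text{so that}\qquad A^*A+L^*L=I.
\end{equation}

\begin{assumption}\label{A2}
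The space $X$ is infinite-dimensional, $A$ is compact and injective, and its singular values $1\ge\sigma_1\ge\sigma_2\ge\dots>0$ satisfy
\[
b:=\liminf_{n\to\infty}\sigma_{n+1}/\sigma_n>0.
\]
\end{assumption}

This allows both polynomial and geometric decay. Write $Av_n=\sigma_nu_n$, where $\{v_n\}$ is an orthonormal basis of $X$ and $\{u_n\}$ is orthonormal in $Y$. Then $L^*Lv_n=(1-\sigma_n^2)v_n$, so this is the generalized singular value decomposition of $(A,L)$. Errors will be measured in the norms
\[
\norm v_\kappa^2=\sum_n\sigma_n^{2\kappa}\ip v{v_n}^2,\qquad 0\le\kappa<1.
\]
We have $\norm v_0=\norm v$ and, by H\"older's inequality,
\begin{equation}\label{interp}
\norm v_\kappa\le\norm v^{1-\kappa}\norm{Av}^\kappa.
\end{equation}

The nonlinearity of $F$ is controlled on the convex sets
\[
S_t=\{x:\norm{x-\xd}\le1,\ \norm{A(x-\xd)}\le t\}.
\]

\begin{assumption}\label{A3}
For every $\eta>0$ there is $t>0$ such that $S_t\subset D$ and
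\[
\norm{(J(x)-A)v}\le\eta\norm{Av},\qquad x\in S_t,\ v\in X.
\]
\end{assumption}

Linear maps satisfy this assumption. It also follows from the condition of Hanke, Neubauer and Scherzer \cite{HNS} if that condition holds in a weaker norm. Suppose that $X$ embeds compactly in a Banach space $X_0$, and that all $x\in X$ with $\norm{x-\xd}_{X_0}$ small belong to $D$ and satisfy
\begin{equation}\label{hns}
\norm{(J(x)-A)v}\le C\norm{x-\xd}_{X_0}\norm{Av},\qquad v\in X.
\end{equation}
Since $A$ is injective, points of $S_t$ tend weakly to $\xd$ as $t\to0$. Hence they tend to $\xd$ in $X_0$, and Assumption~\ref{A3} holds.

For $\lambda>0$ define $G_\lambda=(A^*A+\lambda L^*L)^{-1}A^*$ and $P_\lambda=I-G_\lambda A$. Then $G_\lambda$ vanishes on $\Ran(A)^\perp$, and
\begin{equation}\label{filters}
G_\lambda u_n=\frac{\sigma_n\,v_n}{\sigma_n^2+\lambda(1-\sigma_n^2)},\quad
P_\lambda v_n=p_\lambda(\sigma_n)v_n,\quad
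p_\lambda(\sigma)=\frac{\lambda(1-\sigma^2)}{\sigma^2+\lambda(1-\sigma^2)}.
\end{equation}
The function $\psi_\kappa(t)=t^{1+\kappa}/(1+t^2)$, $t\ge0$, attains its maximum $c_\kappa$ at $t_\kappa$, where
\[
t_\kappa=\sqrt{\frac{1+\kappa}{1-\kappa}},\qquad
c_\kappa=\tfrac12(1+\kappa)^{(1+\kappa)/2}(1-\kappa)^{(1-\kappa)/2}.
\]
The next lemma is proved in the appendix. For $\kappa=0$, the bound on $\norm{G_\lambda}$ that results from (b) is that of \cite[Lemma~2.3]{BGB}.

\begin{lemma}\label{lem:filter}
Let Assumptions~\ref{A1} and \ref{A2} hold.
\begin{itemize}
\item[(a)] The operators $P_\lambda$, $AG_\lambda$ and $I-AG_\lambda$ have norm at most one, and $P_\lambda v\to0$ as $\lambda\to0$ for every $v$.
\item[(b)] For $0<\rho<1$ and $z\in Y$,
\[
\norm{G_{\rho^2}z}_\kappa^2=\frac{\rho^{2\kappa-2}}{(1-\rho^2)^{1+\kappa}}
\sum_n\psi_\kappa\Big(\frac{\sigma_n\sqrt{1-\rho^2}}{\rho}\Big)^2\ip z{u_n}^2.
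\]
\item[(c)] For $0<\rho\le1/2$ and $\lambda>0$,
\[
\norm{G_{\rho^2}}\le\frac3{5\rho},\qquad \norm{AP_{\rho^2}}\le\rho,\qquad
\norm{P_{\rho^2}G_\lambda}\le\frac\rho\lambda.
\]
\end{itemize}
\end{lemma}

We abbreviate $G_k=G_{\lambda_k}$ and $P_k=P_{\lambda_k}$. A nonlinear step can be written exactly as a linear step with perturbed data.

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{A1}--\ref{A3} hold, and let $t$ correspond to some $\eta\le1/2$. If $x_k\in S_t$, then
\begin{equation}\label{lin}
\norm{F(x_k)-y-Ae_k}\le\eta\norm{Ae_k},\qquad \norm{Ae_k}\le2(\rho_k+\delta).
\end{equation}
If also $\rho_k>\delta$, then $\norm{Ad_k}\le2\rho_k$ and
\begin{equation}\label{step}
e_{k+1}=P_ke_k+G_k(\xi+z_k),\qquad\norm{z_k}\le7\eta\rho_k,
\end{equation}
where $z_k$ does not depend on the choice of $\eta$ and $t$.
\end{lemma}

\begin{proof}
Integrating $J-A$ along the segment from $\xd$ to $x_k$ gives the first inequality in \eqref{lin}. The second follows from $\norm{F(x_k)-y}\le\rho_k+\delta$. Testing \eqref{iter} with $d_k$ gives
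\begin{equation}\label{energy}
\norm{J_kd_k}^2+\lambda_k\norm{Ld_k}^2=-\ip{r_k}{J_kd_k},
\end{equation}
so $\norm{Ad_k}\le2\norm{J_kd_k}\le2\rho_k$. The minimizing property of $d_k$ gives $\norm{r_k+J_kd_k}\le\rho_k$.

Define $E$ on $\overline{\Ran(A)}$ by $EAv=(J_k-A)v$, and let $E=0$ on $\Ran(A)^\perp$. Then $\norm E\le\eta$ and $J_k=(I+E)A$, and \eqref{iter} becomes
\[
d_k=-G_k\big(r_k+EAd_k+E^*(r_k+J_kd_k)\big).
\]
This is \eqref{step} with
\[
z_k=-(F(x_k)-y-Ae_k)-EAd_k-E^*(r_k+J_kd_k).
\]
The three terms have norms at most $4\eta\rho_k$, $2\eta\rho_k$ and $\eta\rho_k$.
\end{proof}

\section{Local convergence}\label{sec:local}

By \eqref{step}, each step can add an error of order $\eta$, however small the residual is. The following lemma shows that these errors do not accumulate, because later steps remove them. We allow $\delta=0$, and put $K=\infty$ if \eqref{dp} is never met.

\begin{lemma}\label{lem:key}
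Let Assumptions~\ref{A1}--\ref{A3} hold and let $0<q\le1/8$. There is $R>0$ with the following property. If $\norm{e_0}\le R$ and $\norm\xi\le\delta$, then the iterates \eqref{iter}--\eqref{damp} are well defined up to the index $K$ and satisfy $\norm{Ae_k}\le2(\rho_k+\delta)$. Moreover, for every $k<K$,
\begin{equation}\label{key}
\rho_{k+1}\le\max\{\tau\delta,q\rho_k\},\qquad\norm{e_k}\le q,\qquad\norm{e_{k+1}-G_k\xi}\le q.
\end{equation}
\end{lemma}

\begin{proof}
Put $\eta=q(1-1/\tau)/30$ and take $t$ from Assumption~\ref{A3}. Choose $R\le\min\{\eta,t\}$ such that $2R/(1-1/\tau)\le\min\{1/2,t/6\}$. Then $x_0\in S_t$, and we may assume $K\ge1$. From $\rho_0\le2R+\delta\le2R+\rho_0/\tau$ we get $\rho_0\le\min\{1/2,t/6\}$.

We prove by induction on $k<K$ that $x_0,\dots,x_k\in S_t$ and that $\rho_{j+1}\le q\rho_j$ for $j<k$. Suppose this holds for $k$. By Lemma~\ref{lem:step}, $e_i=f_i+g_i$ for $i\le k+1$, where $f_0=e_0$, $g_0=0$ and
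\[
f_{i+1}=P_if_i+G_iz_i,\qquad g_{i+1}=P_ig_i+G_i\xi.
\]
Since $Ag_{i+1}-\xi=(I-AG_i)(Ag_i-\xi)$, we have
\begin{equation}\label{gres}
\norm{Ag_i-\xi}\le\delta.
\end{equation}
The $P_j$ are commuting contractions. So Lemma~\ref{lem:filter}(c) gives $\norm{P_i\cdots P_{j+1}G_j}\le\rho_i/\rho_j^2$ for $j<i$, and $\norm{G_i}\le1/\rho_i$. Hence, for $i\le k$,
\begin{align}
\norm{f_{i+1}}&\le\norm{P_ie_0}+\sum_{j=0}^iq^{i-j}\frac{\norm{z_j}}{\rho_j}\le\eta+\frac{7\eta}{1-q}\le9\eta,\label{fb}\\
\norm{g_{i+1}}&\le\frac{3\delta}5\sum_{j=0}^i\frac1{\rho_j}\le0.7\,\frac\delta{\rho_i}.\label{gb}
\end{align}
Thus $\norm{e_{k+1}}\le9\eta+0.7<1$. Also $\norm{Ae_{k+1}}\le\norm{Ae_k}+\norm{Ad_k}\le6\rho_k\le t$, so $x_{k+1}\in S_t$. Now \eqref{lin}, \eqref{gres} and $\norm{f_k}\le9\eta$ give
\begin{equation}\label{resrec}
\rho_{k+1}\le\delta+\norm{AP_kf_k}+\norm{z_k}+\eta\norm{Ae_{k+1}}\le\delta+22\eta\rho_k.
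\end{equation}
If $\rho_{k+1}>\tau\delta$, then $(1-1/\tau)\rho_{k+1}\le22\eta\rho_k$, and so $\rho_{k+1}\le q\rho_k$. This completes the induction and proves the first inequality in \eqref{key}.

For $1\le k<K$, \eqref{gb} gives $\norm{g_k}\le0.7q\delta/\rho_k\le0.7q$, and $g_0=0$. The other two inequalities follow from $9\eta\le0.3q$, since $e_k=f_k+g_k$ and $e_{k+1}-G_k\xi=f_{k+1}+P_kg_k$.
\end{proof}

\begin{theorem}\label{thm:local}
Let Assumptions~\ref{A1}--\ref{A3} hold, let the data be exact, and let $x_0$ be close enough to $\xd$. Then either \eqref{iter}--\eqref{damp} reaches $\xd$ in finitely many steps, or $x_k\to\xd$ with $\rho_k>0$ for all $k$. The first case is possible only if $x_0-\xd\in\Ran(A^*)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:key} with $\delta=0$ and $q=1/8$. If $K<\infty$, then $Ae_K=0$ and so $x_K=\xd$. In this case $e_0\in\Ran(A^*)$, because each step $d_k=G_k(z_k-Ae_k)$ lies in $\Ran(A^*)$ by \eqref{filters}.

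If $K=\infty$, then $\rho_j\to0$ and $x_j\in S_{4\rho_j}$. Assumption~\ref{A3} and Lemma~\ref{lem:step} give $\norm{z_j}/\rho_j\to0$. Since $P_ie_0\to0$, the first inequality in \eqref{fb} shows that $e_{i+1}=f_{i+1}\to0$.
\end{proof}

The algorithm in \cite{BGB} includes a line search. If its Armijo constant is below $1/2$, it accepts every full step when $F$ is linear, and every step of Lemma~\ref{lem:key} when $q$ is small; see the appendix. Our results for linear problems, and for starting points near $\xd$, therefore apply to that algorithm too.

The local theories in \cite{H97} and, for $L=I$, in \cite{F25} rest on the tangential cone condition
\begin{equation}\label{tcc}
\norm{F(x)-F(\tilde x)-J(\tilde x)(x-\tilde x)}\le c\norm{x-\tilde x}\,\norm{F(x)-F(\tilde x)}.
\end{equation}
The next example shows that \eqref{tcc} is not sufficient for the damping \eqref{damp}. It also shows that the compactness of the embedding in \eqref{hns} cannot be dropped. Here $\ell^2$ carries its usual norm.

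\begin{proposition}\label{prop:div}
Let $X=Y=\ell^2$ and $L=I$. There is a $C^1$ map $F:X\to Y$, with unique zero $\xd=0$, that satisfies Assumptions~\ref{A1} and \ref{A2}, satisfies \eqref{tcc} and \eqref{hns} with $X_0=X$ on the whole space, and has the following property. Every neighborhood of $0$ contains a point from which \eqref{iter}--\eqref{damp}, with exact data $y=0$, does not converge in norm.
\end{proposition}

\begin{proof}
Fix $0<\varepsilon\le1/100$. Choose $\varepsilon_n\in(0,\varepsilon]$ with $\varepsilon_{n+1}\le2\varepsilon_n$, $\liminf\varepsilon_n=0$ and $\limsup\varepsilon_n=\varepsilon$. Let $\{v_n\}$ be the standard basis, $a_1=1$, $a_{n+1}=\varepsilon_na_n$, and $Av_n=a_nv_n$. By the intermediate value theorem there is $l_n\in[1,2]$ with
\[
l_n=(1+\varepsilon_n^2l_n)^2+\varepsilon_{n+1}^2(1+l_n)^2.
\]
Put $w_n=\varepsilon_n^2l_nv_n-\varepsilon_{n+1}(1+l_n)v_{n+1}$, $\chi(t)=\sin^2(\pi t/2)$, and
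\[
F(x)=Ax+\sum_na_{n+1}\,\chi\big(\ip x{v_n}/\varepsilon_n\big)\,w_n.
\]
The series and its derivative converge uniformly. We have $J(x)=(I+E(x))A$, where $E(x)v_n=\chi'(\ip x{v_n}/\varepsilon_n)w_n$. The operator $E(x)$ is a diagonal operator plus a weighted shift. From $|\chi'|\le\pi/2$ and $|\chi''|\le5$ we get
\[
E(0)=0,\qquad\norm{E(x)}\le5\varepsilon,\qquad\norm{E(x)-E(\tilde x)}\le31\norm{x-\tilde x}.
\]
This gives \eqref{hns}. Integration along segments gives $\norm{F(x)-F(\tilde x)}\ge0.95\norm{A(x-\tilde x)}$, so $F$ is injective, and it gives \eqref{tcc} with $c=17$.

At $x=\varepsilon_nv_n$ we have $J(x)=A$ and $F(x)=a_{n+1}(v_n+w_n)$. By the choice of $l_n$, the damping parameter is $\lambda=a_{n+1}^2l_n$. Comparing the two nonzero coordinates shows that
\[
AF(x)=(A^2+\lambda I)(\varepsilon_nv_n-\varepsilon_{n+1}v_{n+1}).
\]
The next iterate is therefore $\varepsilon_{n+1}v_{n+1}$. The sequence $\{\varepsilon_nv_n\}$ enters every neighborhood of $0$, and none of its tails converges.

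Finally, take the direct sum of $F$ and the linear map $\operatorname{diag}(1/n)$. This preserves all the properties above and gives $b=1$.
\end{proof}

\section{Saturation under the discrepancy principle}\label{sec:sat}

\begin{definition}
A starting point $x_0$ is \emph{admissible} if the exact-data iterates \eqref{iter}--\eqref{damp} remain in $D$, have nonzero residuals, and converge to $\xd$.
\end{definition}

By Theorem~\ref{thm:local}, every $x_0$ near $\xd$ is admissible unless the iteration lands exactly on $\xd$. If $F$ is linear, every $x_0$ with $Le_0\ne0$ is admissible. Indeed, in that case $e_k=P_{k-1}\cdots P_0e_0$, the $\lambda_k$ do not increase, and $0<p_{\lambda_k}(\sigma)\le p_{\lambda_0}(\sigma)<1$ for $0<\sigma<1$.

We denote the worst-case error by
\[
\mathcal E_\kappa(\delta)=\sup_{\norm\xi\le\delta}\norm{x_K-\xd}_\kappa.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{A1}--\ref{A3} hold, let $x_0$ be admissible, and let $0\le\kappa<1$. For small $\delta>0$ the method \eqref{iter}--\eqref{dp} is well defined and terminates, and
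\begin{equation}\label{main}
b^{1+\kappa}c_\kappa\tau^{\kappa-1}\le\limsup_{\delta\to0}\frac{\mathcal E_\kappa(\delta)}{\delta^\kappa}\le c_\kappa\tau^{\kappa-1}.
\end{equation}
On the other hand, $\sup_{\norm\xi\le\delta}\norm{x_{K-1}-\xd}\to0$ as $\delta\to0$.
\end{theorem}

Since $c_0=1/2$ and $\norm{Ae_K}=O(\delta)$, the case $\kappa=0$, $b=1$ is \eqref{headline}.

As in other saturation proofs \cite{G84,N97,J24}, we place the noise in a narrow part of the spectrum. The difficulty is that the damping parameters depend on the noise, and the residuals may jump far past the level $\tau\delta$. We handle this by moving the noise continuously with $\delta$.

Select one vector $u_n$ for each distinct singular value. Interpolate linearly between the vectors that belong to consecutive values, and normalize. This gives a continuous path of unit vectors $u(\zeta)$, $0<\zeta\le\sigma_1$. For each $b'\in(0,b)$ and all small $\zeta$,
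\begin{equation}\label{path}
\begin{gathered}
u(\zeta)\text{ is a nonnegative combination of at most two vectors }u_n,\\
\text{and for these }\ b'\zeta\le\sigma_n\le\zeta/b'.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:jump}
Consider a family of data $y^\delta$, $0<\delta<\delta_0$, whose stopping indices $K(\delta)$ are finite and tend to infinity as $\delta\to0$. Suppose that, for each $\delta_*$, the functions $\rho_0(\delta),\dots,\rho_{K(\delta_*)}(\delta)$ are defined and continuous near $\delta_*$. Then there are $\delta_i\to0$ and $k_i\to\infty$ such that
\[
k_i<K(\delta_i)\qquad\text{and}\qquad\rho_{k_i}(\delta_i)/\delta_i\to\tau.
\]
\end{lemma}

\begin{proof}
The function $K$ is not constant on any interval $(0,\delta_1)$. So there are arbitrarily small $\delta_*$ at which it is not locally constant. Fix one and let $k=K(\delta_*)$.

The inequalities $\rho_j(\delta)>\tau\delta$, $j<k$, persist near $\delta_*$, so $K\ge k$ there. If we had $\rho_k(\delta_*)<\tau\delta_*$, then $K$ would equal $k$ near $\delta_*$. Hence $\rho_k(\delta_*)=\tau\delta_*$, and there are points $\delta$ arbitrarily close to $\delta_*$ with $K(\delta)>k$. At these points $\rho_k(\delta)/\delta$ is arbitrarily close to $\tau$. Now let $\delta_*\to0$.
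\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $q\le1/8$ and take $R$ from Lemma~\ref{lem:key}. Choose $m$, as large as we like, such that the exact-data iterate satisfies $\norm{e_m}<R$. The iterates $x_0,\dots,x_m$ depend continuously on the data near $y$, and their exact-data residuals are nonzero. Hence, for small $\delta$ and all $\norm\xi\le\delta$, we have $K>m$ and $\norm{e_m}\le R$. In particular $K\to\infty$ uniformly in $\xi$.

Apply Lemma~\ref{lem:key} with $x_m$ as starting point. It shows that $K$ is finite, that $\norm{e_{K-1}}\le q$, and that
\[
\norm{e_K-G_{K-1}\xi}\le q,\qquad\norm{A(e_K-G_{K-1}\xi)}\le(2\tau+3)\delta.
\]
Since $q$ is arbitrary, $e_{K-1}\to0$ and $\rho_{K-1}\to0$, uniformly in $\xi$. By \eqref{interp} we also have, uniformly in $\xi$,
\begin{equation}\label{repr}
\norm{e_K-G_{K-1}\xi}_\kappa=o(\delta^\kappa).
\end{equation}
Lemma~\ref{lem:filter}(b) and $\rho_{K-1}>\tau\delta$ give $\norm{G_{K-1}\xi}_\kappa\le(1+o(1))c_\kappa\tau^{\kappa-1}\delta^\kappa$. This proves the upper bound.

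For the lower bound take $\xi=\delta\,u(t_\kappa\tau\delta)$. These data are continuous in $\delta$, and each step is continuous as long as the residual is nonzero. So Lemma~\ref{lem:jump} applies, and we consider its sequence $\delta=\delta_i$. For large $i$, \eqref{key} with $q=1/8$ holds at $k=k_i$ and gives
\[
\rho_{k_i+1}\le\max\{\tau\delta,\rho_{k_i}/8\}=\tau\delta.
\]
Therefore $K=k_i+1$, and $\rho:=\rho_{K-1}$ satisfies $\rho/\delta\to\tau$.

Let $0<b'<b$. By \eqref{path}, applied with a number between $b'$ and $b$, the singular values that occur in $\xi$ satisfy
\[
b't_\kappa\le\sigma_n\sqrt{1-\rho^2}/\rho\le t_\kappa/b'
\]
for large $i$. The definition of $\psi_\kappa$ gives $\psi_\kappa(at_\kappa)\ge a^{1+\kappa}c_\kappa$ for $a\le1$, and $\psi_\kappa(at_\kappa)\ge a^{\kappa-1}c_\kappa$ for $a\ge1$. So $\psi_\kappa\ge(b')^{1+\kappa}c_\kappa$ on the interval above, and Lemma~\ref{lem:filter}(b) yields
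\[
\norm{G_{K-1}\xi}_\kappa\ge(1-o(1))(b')^{1+\kappa}c_\kappa\tau^{\kappa-1}\delta^\kappa.
\]
Combine this with \eqref{repr} and let $b'\to b$.
\end{proof}

If the starting point may vary, the same loss occurs at every small noise level, and admissibility is not needed. Fix any $w\ne0$ and use the noise above. By the intermediate value theorem there is $a=O(\delta)$ such that $x_0=\xd+aw$ gives $\rho_0=(\tau+\delta)\delta$. Lemma~\ref{lem:key} then gives $K=1$ and \eqref{repr}. So an initial error of order $\delta$ becomes an error of at least $(b^{1+\kappa}c_\kappa\tau^{\kappa-1}-o(1))\delta^\kappa$ in the norm $\norm\cdot_\kappa$.

\section{Other damping and stopping rules}\label{sec:other}

We now ask how much can be gained by changing \eqref{damp} or \eqref{dp}. In this section $F(x)=Ax$ is linear, Assumptions~\ref{A1} and \ref{A2} hold, and $0\le\kappa<1$. For arbitrary positive damping parameters, $r_{k+1}=(I-AG_k)r_k$, so the $\rho_k$ do not increase. With $\pi_k=\prod_{j<k}p_{\lambda_j}$, we have
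\begin{equation}\label{comp}
\ip{e_k}{v_n}=\pi_k(\sigma_n)\ip{e_0}{v_n}+\frac{1-\pi_k(\sigma_n)}{\sigma_n}\ip\xi{u_n}.
\end{equation}
Moreover, \eqref{filters} gives
\begin{equation}\label{plow}
p_\lambda(\sigma)\le\frac1{1+\sigma^2/\lambda},\qquad
1-\pi_k(\sigma)\ge\frac{\sigma^2}{\sigma^2+\lambda_j}\quad(j<k).
\end{equation}

\begin{theorem}\label{thm:rules}
Fix $x_0$ with $Le_0\ne0$. Let each $\lambda_k$ be a function of the data $y^\delta$, but not of the number $\delta$, that is continuous and positive wherever $A^*r_k\ne0$. Suppose there are $C,\theta>0$ such that $\lambda_k\le C\rho_k^\theta$ for all $k$ and all data near $y$. Then the iteration \eqref{iter}, stopped by \eqref{dp}, satisfies
\[
\limsup_{\delta\to0}\frac{\mathcal E_\kappa(\delta)}{\delta^{1-\theta(1-\kappa)/2}}>0.
\]
\end{theorem}

\begin{proof}
The component of $r_k$ in $\Ran(A)^\perp$ has norm at most $\delta$, so $A^*r_k\ne0$ for $k<K$. If $K$ were infinite, the bound $\lambda_k\le C\rho_0^\theta$ would give $\pi_k(\sigma_n)\to0$ for every $n$, and hence $\limsup\rho_k\le\delta$. Thus $K$ is finite. For exact data the residuals never vanish, because $Le_0\ne0$. By continuity, $K\to\infty$ as $\delta\to0$.

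Choose the signs of the singular vectors so that $\ip{e_0}{v_n}\ge0$ for all $n$, and take $\xi=\delta\,u(\delta^{\theta/2})$. Both terms in \eqref{comp} are then nonnegative. Along the sequence of Lemma~\ref{lem:jump} we have $\lambda_{k_i}\lesssim\delta^\theta$, and the singular values that occur in $\xi$ satisfy $\sigma_n\asymp\delta^{\theta/2}$. By \eqref{plow}, $1-\pi_K(\sigma_n)\gtrsim1$ for these values. Hence $\norm{e_K}_\kappa\gtrsim\delta\cdot\delta^{\theta(\kappa-1)/2}$.
\end{proof}

The theorem covers the rules of \cite{FY}, the powers of the gradient norm used in \cite{F24}, and rules that depend continuously on earlier iterates and obey the same bound. It also limits the accuracy that is compatible with quadratic convergence.

\begin{corollary}\label{cor:quad}
Let $\lambda_k=\Lambda(\rho_k)$ with $\Lambda:(0,\infty)\to(0,\infty)$ continuous. Suppose that on the scalar equation $x=0$, with $L=1$, this rule gives $|x_1|=O(|x_0|^2)$ as $x_0\to0$. Then, for every problem of this section and every $x_0$ with $Le_0\ne0$, the error $\mathcal E_\kappa(\delta)$ is not $o(\delta^{(1+\kappa)/2})$.
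\end{corollary}

\begin{proof}
In the scalar equation $x_1=x_0\Lambda(|x_0|)/(1+\Lambda(|x_0|))$. Hence $\Lambda(\rho)\lesssim\rho$ near zero, and by continuity on every bounded interval. Apply Theorem~\ref{thm:rules} with $\theta=1$.
\end{proof}

The next result shows that these exponents are attained for $\theta\le2$ and sufficiently smooth solutions. It also gives the accuracy of the best iterate, which no stopping rule can exceed. For $\nu>0$ let
\[
\mathcal M_\nu=\{x_0+(A^*A)^{\nu/2}w:\norm w\le1\}.
\]
If a residual vanishes, we keep the iterates constant from then on.

\begin{theorem}\label{thm:rates}
Let $\lambda_k=\rho_k^\theta$ with $0<\theta\le2$, let $\nu>0$, and put
\[
\alpha=\frac{\nu+\kappa}{\nu+1},\qquad\beta=\frac{\theta(1-\kappa)}2.
\]
For all small $\delta$, with suprema over $\xd\in\mathcal M_\nu$ and $\norm\xi\le\delta$,
\begin{align}
\sup\ \norm{x_K-\xd}_\kappa&\asymp\delta^{\min\{\alpha,1-\beta\}},\label{rate1}\\
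\sup\ \inf_{k\ge0}\norm{x_k-\xd}_\kappa&\asymp\delta^{\alpha/\max\{1,\alpha+\beta\}}.\label{rate2}
\end{align}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $\tau\delta\le h\le1$, and let $N$ be the first index with $\rho_N\le h$. Write $e_k=f_k+g_k$ according to the two terms of \eqref{comp}, and put $T_k=\sum_{j<k}1/\lambda_j$. As in \eqref{gres}, $\norm{Ag_k-\xi}\le\delta$. So $\rho_k$ and $\norm{Af_k}$ differ by at most $\delta$.

We first bound $T_N$. Put $m=(\nu+1)/2$, and suppose that $k<N$ and $T_k\ge mh^{-\theta}$. Then $\mu=m/T_k$ satisfies $\mu\le\lambda_j$ for $j<k$. By concavity,
\[
\log(1+\sigma^2/\lambda_j)\ge(\mu/\lambda_j)\log(1+\sigma^2/\mu).
\]
Summing over $j<k$ and using \eqref{plow} gives $\pi_k(\sigma)\le(1+\sigma^2/\mu)^{-m}$. Consequently
\[
(1-1/\tau)h\le\norm{Af_k}\le\sup_{0<\sigma\le1}\sigma^{2m}\pi_k(\sigma)\le(m/T_k)^m.
\]
So $T_k\lesssim h^{-\theta}+h^{-1/m}$ for every $k<N$. Since $\rho_0\le2$, we have $\lambda_j\le4$ and $T_k\ge k/4$, so $N$ is finite. The last term of $T_N$ is at most $h^{-\theta}$, and therefore
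\[
T_N\lesssim h^{-\theta}+h^{-2/(\nu+1)}.
\]

The bound $\lambda_j\le4$ also gives $1-p_{\lambda_j}(\sigma)\le4\sigma^2/\lambda_j$. Thus
\[
1-\pi_N(\sigma)\le\min\{1,4\sigma^2T_N\}\le(4\sigma^2T_N)^{(1-\kappa)/2},
\]
and $\norm{g_N}_\kappa\lesssim\delta h^{-\beta}+\delta h^{\alpha-1}$. H\"older's inequality and the source condition give $\norm{f_N}_\kappa\le\norm{Af_N}^\alpha\le(2h)^\alpha$. Altogether,
\[
\norm{e_N}_\kappa\lesssim h^\alpha+\delta h^{-\beta}.
\]
Take $h=\tau\delta$ for \eqref{rate1}, and $h=\tau\delta^{1/\max\{1,\alpha+\beta\}}$ for \eqref{rate2}.

\emph{Lower bounds.} Since $b>0$, there is $n$ with $\delta\lesssim\sigma_n^{\nu+1}\le\delta$. The data $y^\delta=Ax_0$ are compatible with both solutions $\xd=x_0\pm\sigma_n^\nu v_n$. For these data all iterates equal $x_0$, and their error is $\sigma_n^{\nu+\kappa}\asymp\delta^\alpha$. So both suprema are $\gtrsim\delta^\alpha$.

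Next let $h\ge2\tau\delta$ be small. Choose $n$ with $h\le\sigma_n^{\nu+1}\lesssim h$, and $n'\ne n$ with $\sigma_{n'}\asymp h^{\theta/2}$. Take $e_0=\sigma_n^\nu v_n$ and $\xi=\delta u_{n'}$. Then $h\le\rho_0\lesssim h$, so $K\ge1$ and $\lambda_0\asymp\sigma_{n'}^2$. By \eqref{comp} and \eqref{plow},
\[
\norm{e_0}_\kappa\ge h^\alpha,\qquad\norm{e_k}_\kappa\gtrsim\delta\sigma_{n'}^{\kappa-1}\asymp\delta h^{-\beta}\quad\text{for all }k\ge1.
\]
The choice $h=2\tau\delta$ completes the proof of \eqref{rate1}. When $\alpha+\beta>1$, the choice $h=2\tau\delta^{1/(\alpha+\beta)}$ completes the proof of \eqref{rate2}.
\end{proof}

The two solutions $x_0\pm\sigma_n^\nu v_n$ show, in the standard way, that no method has a better order than $\delta^\alpha$ on $\mathcal M_\nu$. Both \eqref{rate1} and \eqref{rate2} equal this order exactly when
\[
\theta\le\frac2{\nu+1}.
\]
For $\theta=2$, the discrepancy principle gives the exponent $\kappa$, and the best iterate gives $\alpha/(\alpha+1-\kappa)$. The latter is smaller than both $\alpha$ and $1/(2-\kappa)$. Hence the damping \eqref{damp} is not order optimal for any $\nu>0$, even if the stopping rule knows $\xd$.

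\section{Application to parameter identification in a heat conduction problem}\label{sec:app}

We consider a continuous version of the perfusion problem in \cite[Section~5.1]{BGB}. It differs from that problem in two ways: the whole boundary is insulated, and the temperature is observed everywhere. Let $\Omega=(0,1)^2$ and $Q=\Omega\times(0,T)$. For a perfusion coefficient $p$ on $\Omega$, let $U_p$ solve
\[
\partial_tU-\Delta U+pU=H\ \text{ in }Q,\qquad\partial_{\bf n}U=0\ \text{ on }\partial\Omega\times(0,T),\qquad U(\cdot,0)=U_0,
\]
with a given source $H$ and initial temperature $U_0$. For an integer $s\ge1$ take
\[
X=H^s(\Omega),\qquad Y=L^2(Q),\qquad F(p)=U_p,\qquad Lv=(\partial_1^sv,\partial_2^sv).
\]
For $s=1,2,3$, these operators $L$ are continuous counterparts of the scaling matrices in \cite{BGB}. The null space of $L$ consists of the polynomials of degree less than $s$ in each variable.

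We assume that $p^\dagger\in H^s(\Omega)$, and that the true temperature $U^\dagger=U_{p^\dagger}$ is strictly positive on $\overline Q$ and belongs to $W^{2,1}_4(Q)$. Here $W^{2,1}_r(Q)$ is the space of functions with two space derivatives and one time derivative in $L^r(Q)$.

The following lemma is proved in the appendix. The factorization of the derivative follows the approach of \cite{HNS}, and the identification of the $L^2$ norm follows the Hilbert scale technique of Natterer \cite{Nat}.

\begin{lemma}\label{lem:perf}
On a suitable open set $D\ni p^\dagger$, this problem satisfies Assumptions~\ref{A1}--\ref{A3}. Moreover, $\sigma_n\asymp n^{-(s+2)/2}$, and $\norm v_{L^2(\Omega)}\asymp\norm v_\kappa$ for $\kappa=s/(s+2)$.
\end{lemma}

\begin{theorem}\label{thm:perf}
Let $p_0$ be close enough to $p^\dagger$ in $H^s(\Omega)$, and suppose that the exact-data iteration does not reach $p^\dagger$ in finitely many steps. Then the output $p_K$ of \eqref{iter}--\eqref{dp} satisfies
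\[
0<\limsup_{\delta\to0}\ \delta^{-s/(s+2)}\sup_{\norm\xi\le\delta}\norm{p_K-p^\dagger}_{L^2(\Omega)}<\infty.
\]
The worst-case error in $H^s(\Omega)$ stays bounded, but does not tend to zero.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:perf} and Theorem~\ref{thm:local}, $p_0$ is admissible. Apply Theorem~\ref{thm:main} with $\kappa=s/(s+2)$ and with $\kappa=0$.
\end{proof}

For first, second and third derivatives the sharp orders are $\delta^{1/3}$, $\delta^{1/2}$ and $\delta^{3/5}$, even if $p^\dagger$ and $p_0$ are analytic. The perfusion errors reported in \cite{BGB} also decrease as $s$ grows. Those experiments use random noise and finitely many sensors, so the theorem does not predict their values.

\section{Conclusion}\label{sec:final}

Under our assumptions, the error of LMMSS with squared-residual damping and the discrepancy principle is, to leading order, the response of the last step to the noise. In the worst case this response has size of order one in the scaling seminorm. Convergence takes place only in weaker norms, at an order fixed by the scaling. Returning $x_{K-1}$ instead of $x_K$ restores convergence in $X$. For linear problems, the optimal order on $\mathcal M_\nu$ requires lowering the damping exponent to $2/(\nu+1)$ or less.

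We have not treated random noise. We have also not verified Assumption~\ref{A3} for the conductivity problems of \cite{BGB}, or for perfusion models in which the temperature vanishes on part of the boundary.

\appendix
\section{Some technical proofs}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
By \eqref{filters}, the three operators in (a) are self-adjoint with spectrum in $[0,1]$. Also $p_\lambda(\sigma_n)\to0$ as $\lambda\to0$ for each $n$, and dominated convergence completes (a). For (b), substitute $t=\sigma\sqrt{1-\rho^2}/\rho$ in $\sigma^{1+\kappa}/(\sigma^2(1-\rho^2)+\rho^2)$.

For $\rho\le1/2$, part (b) with $\kappa=0$ gives $\norm{G_{\rho^2}}\le1/(\sqrt3\rho)\le3/(5\rho)$. By \eqref{filters}, $\norm{AP_{\rho^2}}\le\rho^2\norm{G_{\rho^2}}$. Since $(1-\sigma^2)/(\sigma^2+\lambda(1-\sigma^2))\le1/\lambda$, we also have $\norm{P_{\rho^2}G_\lambda}\le\rho^2\norm{G_{\rho^2}}/\lambda$. This proves (c).
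\end{proof}

\begin{proof}[Acceptance of full steps]
Let $m_k=-\ip{r_k}{J_kd_k}$. The Armijo test with constant $\omega<1/2$ accepts the full step if $\rho_{k+1}^2\le\rho_k^2-2\omega m_k$. By \eqref{energy}, $m_k\ge\norm{J_kd_k}^2$, and hence $\norm{r_k+J_kd_k}^2\le\rho_k^2-m_k$. This settles the linear case.

In the setting of Lemma~\ref{lem:key}, both $x_k$ and $x_{k+1}$ lie in $S_t$, so
\[
\norm{r_{k+1}-r_k-J_kd_k}\le2\eta\norm{Ad_k}\le4\eta\rho_k.
\]
Hence $\rho_{k+1}^2\le\rho_k^2-m_k+16\eta\rho_k^2$. By \eqref{resrec},
\[
\sqrt{m_k}\ge\norm{J_kd_k}\ge\rho_k-\rho_{k+1}-4\eta\rho_k\ge(1-1/\tau-26\eta)\rho_k.
\]
So $16\eta\rho_k^2\le(1-2\omega)m_k$ once $q$, and with it $\eta$, is small enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perf}]
Define
\begin{gather*}
\mathcal A=\{U\in W^{2,1}_4(Q):\partial_{\bf n}U=0\},\qquad V=\{\psi\in H^2(\Omega):\partial_{\bf n}\psi=0\},\\
W=\{\varphi\in W^{2,1}_2(Q):\partial_{\bf n}\varphi=0,\ \varphi(\cdot,T)=0\}.
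\end{gather*}
We use the following standard facts \cite[Chapters~II and IV]{LSU}. On the square they reduce to the periodic case by even reflection.
\begin{itemize}
\item The Neumann heat equation with zero initial value and right-hand side in $L^r(Q)$, $r\in\{2,4\}$, has a unique solution in $W^{2,1}_r(Q)$.
\item $\mathcal A$ embeds compactly in $C(\overline Q)$, and $\nabla:\mathcal A\to L^8(Q)$ is bounded.
\item $W$ embeds compactly in $L^4(Q)$, and $\nabla:W\to L^4(Q)$ is bounded.
\end{itemize}
By the product rule, multiplication is bounded from $\mathcal A\times\mathcal A$ to $\mathcal A$ and from $\mathcal A\times W$ to $W$, and $1/U^\dagger\in\mathcal A$.

\emph{The derivative.} For $p\in L^4(\Omega)$ consider
\[
B_p=\partial_t-\Delta+p:\{U\in\mathcal A:U(\cdot,0)=0\}\to L^4(Q),\qquad
M_p=-\partial_t-\Delta+p:W\to L^2(Q).
\]
Both are compact perturbations of the isomorphisms obtained for $p=0$. Both are injective, by Gronwall's inequality and the estimate $\int_\Omega|p|\varphi^2\le\frac12\norm{\nabla\varphi}^2_{L^2}+C\norm\varphi^2_{L^2}$. Hence both are isomorphisms, and their inverses depend smoothly on $p$. Thus $U_p=U^\dagger-B_p^{-1}((p-p^\dagger)U^\dagger)$ is a smooth map from $L^4(\Omega)$ to $\mathcal A$, and $J(p)v=-B_p^{-1}(vU_p)$. Integration by parts gives
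\begin{equation}\label{dual}
\ip{J(p)v}{M_p\varphi}=-\int_QvU_p\varphi,\qquad\varphi\in W.
\end{equation}
For $p$ near $p^\dagger$ in $L^4$, the function $w=U_p/U^\dagger$ satisfies $\norm{w-1}_{\mathcal A}\lesssim\norm{p-p^\dagger}_{L^4}$. By \eqref{dual}, $\ip{J(p)v}{M_p\varphi}=\ip{Av}{M_{p^\dagger}(w\varphi)}$. Therefore
\[
\ip{(J(p)-A)v}{M_p\varphi}=\ip{Av}{M_{p^\dagger}((w-1)\varphi)+(p^\dagger-p)\varphi}.
\]
The right-hand side is $\lesssim\norm{p-p^\dagger}_{L^4}\norm{Av}\,\norm\varphi_W$, and $\norm\varphi_W\asymp\norm{M_p\varphi}$ uniformly for such $p$. This proves \eqref{hns} with $X_0=L^4(\Omega)$, a space in which $H^s(\Omega)$ embeds compactly.

\emph{The operator $A$.} Multiplication by $U^\dagger$ is an automorphism of $W$. The map $\varphi\mapsto\int_0^T\varphi\,dt$ is bounded from $W$ to $V$, and has the bounded right inverse $\psi\mapsto2T^{-2}(T-t)\psi$. So \eqref{dual} gives
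\begin{equation}\label{link}
\norm{Av}\asymp\norm v_{V'}\asymp\norm{(I-\Delta_N)^{-1}v}_{L^2},
\end{equation}
where $\Delta_N$ is the Neumann Laplacian, whose domain is $V$. In particular, $A$ is compact and injective. The $n$th eigenvalue of $I-\Delta_N$ is $\asymp n$, so as an operator on $L^2(\Omega)$, $A$ has singular values $\asymp1/n$.

\emph{Completeness.} On the square, $\norm v_{H^s}\lesssim\norm{Lv}+\norm v_{L^2}$ by the inequality of Smith \cite{Smith}. Suppose that $\norm{v_j}_{H^s}=1$, $Lv_j\to0$ and $Av_j\to0$. Then $v_j\to0$ weakly in $H^s$, and so strongly in $L^2$, which contradicts this inequality. Hence completeness holds at $p^\dagger$. Let $D$ be the intersection of $H^s(\Omega)$ with a small open $L^4$ ball around $p^\dagger$. By \eqref{hns}, $\norm{J(p)v}\ge\frac12\norm{Av}$ on $D$. Assumptions~\ref{A1} and \ref{A3} follow.

\emph{The norms.} We use real interpolation. The spectral theorem for $\Delta_N$ gives $L^2=(V',H^1)_{2/3,2}$. For $s\ge2$ we also have $H^1=(L^2,H^s)_{1/s,2}$. Wolff's theorem \cite{Wolff} states, for nested Banach spaces $E_4\subset E_3\subset E_2\subset E_1$, that if $E_2=(E_1,E_3)_{a,2}$ and $E_3=(E_2,E_4)_{c,2}$ with $0<a,c<1$, then $E_2=(E_1,E_4)_{ac/(1-a+ac),2}$. Hence, for every $s\ge1$,
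\[
L^2=(V',H^s)_{2/(s+2),2}.
\]
By \eqref{link}, $V'$ is the completion of $X$ in the norm $\norm{Av}$. In the basis $\{v_n\}$, the pair $(V',X)$ is thus a pair of weighted $\ell^2$ spaces with weights $\sigma_n$ and $1$. The interpolation space has weight $\sigma_n^{s/(s+2)}$, which means $\norm v_{L^2}\asymp\norm v_\kappa$.

Finally, the singular values of $A$ with respect to $\norm\cdot_\kappa$ are $\sigma_n^{1-\kappa}$. So $\sigma_n^{1-\kappa}\asymp1/n$, that is, $\sigma_n\asymp n^{-(s+2)/2}$. In particular $b>0$, and Assumption~\ref{A2} holds.
\end{proof}

\end{document}
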